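# A Fractional Error Law for Hybrid Averaging with Two Minimally Noncommuting Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the steady-state error of averaging for weakly damped hybrid systems in which two constant-rate phases trigger orthogonal resets $S_1,S_2$. We assume that $S_1S_2-S_2S_1$ has rank two. This holds for every noncommuting pair in dimension at most three, and in any dimension for every noncommuting pair that includes a reflection. For every such pair and almost every choice of frequencies, the error is $\varepsilon^{\beta+o(1)}$, where $\beta\in(0,1)$ is given in closed form by the commutator of the resets. The only exception occurs when one linear functional of the forcing vanishes, and the error is then at most $\varepsilon^{1-o(1)}$.

## I. Introduction

Averaging is useful to the extent that the true steady state lies near the predicted one. For hybrid systems with one fast phase and one reset, De, Burden and Koditschek [1] obtain the classical distance $O(\varepsilon)$. They single out orthogonal resets, which do not overwhelm the slow continuous dynamics, and they leave open the treatment of several fast coordinates and of overlapping guards. These two questions arise together. If each of two phases carries a guard, the guards cross at a corner, and trajectories on opposite sides of the corner receive the resets in opposite orders.

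We show that this changes the order of accuracy of averaging, and we compute the new order when $S_1S_2-S_2S_1$ has the smallest possible nonzero rank. For example, let the resets be noncommuting rotations of $\mathbb R^3$ by angles $\psi_1,\psi_2\in(0,\pi]$, about axes that meet at an angle $\vartheta$. Under the damping hypothesis of Def. 1, for almost every choice of frequencies and all forcing outside a hyperplane, the steady-state error is

$$\varepsilon^{\beta+o(1)},\qquad\text{where}\quad \sin\frac{\pi\beta}{2}=\sin\frac{\psi_1}{2}\,\sin\frac{\psi_2}{2}\,\sin\vartheta. \tag{1}$$

Every order between 0 and 1 occurs.

### A. Relation to Classical Averaging and to Deviation Theory

For smooth systems with constant Diophantine frequencies, first-order averaging has error $O(\varepsilon)$ [2]. Existing hybrid results give qualitative closeness when an average is assumed to exist [3], or reduce several locked phases to one [4].

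Fractional exponents are familiar in the deviation of ergodic averages on translation surfaces, where Zorich [5] and Forni [6] identified them with Lyapunov exponents. Exact values are known in genus two [7], for triangle-group and cyclic covers [8], [9], and for the wind-tree model [10]. The nearest of these results correspond to resets that generate a *finite* group. Renormalization then takes place over an algebraic curve, where one can compute a degree. Chen and Möller [11] and Yu and Zuo [12] obtain such degrees from vanishing orders of holomorphic forms, and we borrow that idea.

Typical resets generate an infinite group, and renormalization moves them around a character variety [13]. For $SU(2)$, stationary measures of related random dynamics are classified in [14], and exponents at finite representations are studied in [15]. Convergence rates that vary with two rotation angles were observed numerically in Fibonacci-driven qubits [16]. We know of no earlier exact exponent that holds for every noncommuting pair of rotations.

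### B. Contributions and Organization

Sec. II states the error law (Thm. 1) and reduces it to a growth law for the undamped drift (Thm. 2). The exponent turns out to be the order of the singularity of a holomorphic section at the corner of the guards. We estimate this section directly, with no invariant measure on the space of resets. That is why the result holds for *every* pair satisfying the rank condition. Sec. III gives an example and compares the formula with known exponents. Sec. IV describes the limits of the theory, and the Appendix contains the supporting estimates.

## II. Averaging in Two-Phase Hybrid Systems

The letter $C$ denotes constants that may change from line to line. A bound $a\le T^{s+o(1)}$ means that $a\le C_\delta T^{s+\delta}$ for every $\delta>0$. Lower bounds, equalities and powers of $1/\varepsilon$ are read in the same way.

### A. Averageable Systems and Their Index

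For a square matrix $A$, let $\mu(A)$ be the largest eigenvalue of $(A+A^T)/2$.

**Definition 1** (averageable two-phase system). The state consists of phases $\theta\in[0,1]^2$ and slow coordinates $x$ in a closed ball about $0\in\mathbb R^n$. The data are $\omega\in(0,\infty)^2$, matrices $S_1,S_2\in O(n)$, and $C^2$ maps $F,K_1,K_2$, subject to the following conditions.

(i) The flow is
$$\dot\theta=\omega,\qquad \dot x=\varepsilon F(\theta,x)+O(\varepsilon^2). \tag{2}$$

(ii) On the guard $\mathcal G_i=\{\theta_i=1\}$ the reset is
$$\theta_i^+=0,\qquad x^+=S_i\big(x+\varepsilon K_i(\theta,x)\big)+O(\varepsilon^2). \tag{3}$$
At the corner both resets are applied, in either order. The remainders in (2) and (3) are uniform.

(iii) Let $V_0$ be the space of vectors fixed by both $S_i$. The averaged field
$$\bar f(x)=\int_{[0,1]^2}F(\theta,x)\,d\theta+\sum_i\omega_i\int_{\mathcal G_i}K_i(\cdot,x)$$
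satisfies $\bar f(0)\perp V_0$.

(iv) The system is damped on average:
$$\bar\mu:=\int_{[0,1]^2}\mu\big(D_xF(\theta,0)\big)\,d\theta+\sum_i\omega_i\int_{\mathcal G_i}\mu\big(D_xK_i(\cdot,0)\big)<0.$$

We call $b=(F,K_1,K_2)|_{x=0}$ the *forcing*, and $\limsup_{t\to\infty}|x(t)|$ the *steady-state error* of an execution.

*Remark 1 (relation to one phase).* Condition (iii) says that $0$ is an equilibrium of $\bar f$ after averaging over the compact group generated by the resets. Condition (iv) implies $W+W^T\prec0$ for $W=D\bar f(0)$, so it is a stronger form of the stability condition in [1, Cor. 1]. A common speed factor, $\dot\theta=(1+O(\varepsilon))\,\omega$, is absorbed in (2) by a change of time.

Put $V=V_0^\perp$, $m=\dim V$ and $Q=S_1S_2S_1^{-1}S_2^{-1}$. Since $Q\in SO(n)$, the rank of $Q-I$ is even. It equals the rank of $S_1S_2-S_2S_1$.

**Definition 2** (index). The resets are *minimally noncommuting* if this rank is two, that is, if $Q$ is a nontrivial rotation of a single plane. Write each $S_i$ as a product of reflections. Let $\tilde S_i$ be the product of their unit normals in the Clifford algebra with $a^2=|a|^2$. It is determined up to sign. Let $\chi\in(-1,1)$ be the scalar part of $\tilde Q=\tilde S_1\tilde S_2\tilde S_1^{-1}\tilde S_2^{-1}$. Put $\iota=0$ if $\det S_1=\det S_2=1$, and $\iota=1$ otherwise. The *index* $\beta\in(0,1)$ is defined by
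$$\cos\pi\beta=(-1)^{m+\iota+1}\chi. \tag{4}$$
We write $\lambda=1-\beta$.

*Remark 2 (two closed forms).* For noncommuting rotations of $\mathbb R^3$ we have $m=3$ and $\iota=0$, and the $\tilde S_i$ are unit quaternions. The identity $2-2\chi=|\tilde S_1\tilde S_2-\tilde S_2\tilde S_1|^2$ gives (1).

In any dimension, if $S_2$ is the reflection with unit normal $a$, then $Q$ is a product of two reflections. For every $S_1$ that does not commute with $S_2$, (4) becomes
$$\cos\pi\beta=(-1)^m\det(S_1)\,\langle S_1a,a\rangle. \tag{5}$$

**Theorem 1** (error law). *Let $S_1,S_2\in O(n)$ be minimally noncommuting, with index $\beta$. For almost every $\omega$ there is a nonzero continuous linear functional $\mathcal D_\omega$ on Lipschitz forcings, depending only on their $V$-component, with the following property. For every averageable system with these resets and frequencies there is $r>0$ such that, for small $\varepsilon>0$, all executions with $|x(0)|\le r$ exist for all time and satisfy*
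$$\limsup_{t\to\infty}|x(t)|\ \begin{cases}=\varepsilon^{\beta+o(1)}&\text{if }\mathcal D_\omega(b)\ne0,\\ \le\varepsilon^{1-o(1)}&\text{if }\mathcal D_\omega(b)=0.\end{cases}$$
*The estimates are uniform over these executions. If instead $S_1$ and $S_2$ commute, then for almost every $\omega$ the second estimate holds for every averageable system.*

In particular, Thm. 1 covers all pairs of orthogonal resets when $n\le3$.

### B. Transformation from Error to Drift

The *drift system* retains only the forcing:
$$\dot\theta=\omega,\qquad \dot y=F(\theta,0),\qquad y^+=S_i\big(y+K_i(\theta,0)\big)\ \text{ on }\mathcal G_i. \tag{6}$$
A segment of a phase trajectory acts on $y$ by an affine isometry. Its *displacement* is the image of $y=0$. The norm of the displacement is subadditive under concatenation. Let $\Delta(T)$ be the supremum of this norm over segments of duration at most $T$ that avoid the corner and have both ends in the open square.

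**Lemma 1** (error and drift). *Consider an averageable system with $\omega_1/\omega_2$ irrational and $\Delta(T)=o(T)$. There are $r,C>0$ such that, for small $\varepsilon$, every execution with $|x(0)|\le r$ exists for all time and satisfies*
$$C^{-1}\varepsilon\Delta(1/\varepsilon)-C\varepsilon\ \le\ \limsup_{t\to\infty}|x(t)|\ \le\ C\varepsilon\big(1+\Delta(1/\varepsilon)\big).$$

The proof is in Appendix A. Thm. 1 follows at once from Lemma 1 and the next result, whose proof occupies the rest of this section.

**Theorem 2** (drift law). *Let $S_1,S_2$ be minimally noncommuting. For almost every $\omega$ there is a nonzero continuous linear functional $\mathcal D_\omega$ of the $V$-component of the forcing such that, for every Lipschitz forcing $b$ satisfying Def. 1(iii),*
$$\Delta(T)=T^{1-\beta+o(1)}\ \text{ if }\mathcal D_\omega(b)\ne0,\qquad \Delta(T)\le T^{o(1)}\ \text{ if }\mathcal D_\omega(b)=0.$$
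*For commuting resets and almost every $\omega$, the second estimate holds for all such $b$.*

### C. The Flat Bundle of the Resets

We restrict the resets to $V$, where they have no common fixed vector other than $0$. This subsection needs no assumption on the rank.

Let $X=(\mathbb R^2/\mathbb Z^2)\setminus\{0\}$ be the phase torus with the corner removed. Gluing opposite sides of $[0,1]^2\times V$ by $S_1$ and $S_2$ gives a flat Euclidean bundle $\mathbf V$ over $X$ with no nonzero parallel section. The group $\pi_1(X)$, based in the open square, is free on the loops $u,v$ that cross $\mathcal G_1,\mathcal G_2$ once. We read words from right to left. The holonomy $\rho$ has $\rho(u)=S_1$ and $\rho(v)=S_2$. The loop $\kappa=uvu^{-1}v^{-1}$ circles the puncture clockwise, and $\rho(\kappa)=Q$.

A *cocycle* is a map $c:\pi_1(X)\to V$ with $c(\gamma\gamma')=c(\gamma)+\rho(\gamma)c(\gamma')$. It is freely determined by $c(u)$ and $c(v)$, and we put $\|c\|=|c(u)|+|c(v)|$. The coboundary of $p\in V$ is $\delta p(\gamma)=p-\rho(\gamma)p$.

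Let $U=V\cap\ker(Q-I)$, and let $\sigma(c)$ be the orthogonal projection of $c(\kappa)$ to $U$. Expanding $c(\kappa)$ gives
$$\langle\sigma(c),p\rangle=\langle c(u),p-S_2^{-1}p\rangle-\langle c(v),p-S_1^{-1}p\rangle\qquad(p\in U). \tag{7}$$
So $\sigma$ is onto, and $\delta$ is injective. Hence
$$H:=\ker\sigma/\delta V\quad\text{has dimension}\quad m-\dim U=\operatorname{rank}(Q-I).$$
We write $\|h\|$ for the quotient norm on $H$.

**Conformal structures.** Let $\zeta=\theta_1+i\theta_2$. For $w$ in the unit disc, the coordinate $z=\zeta+w\bar\zeta$ makes the torus an elliptic curve of area $1-|w|^2$, with area element $dA$. Let $d$ be hyperbolic distance in the disc, normalized so that $|w|=r_t:=\tanh(t/2)$ at distance $t$ from $0$. The squared $L^2$ norm of a 1-form changes by a factor at most $e^{d(w,w')}$ when $w$ is replaced by $w'$.

We write $\langle\cdot\rangle_t$ for the mean over the circle $|w|=r_t$. Regarding $\omega$ as a complex number, we put $w(t)=-r_t\,\omega/\bar\omega$. After rescaling to unit area, this structure multiplies lengths by $e^{-t/2}$ along $\omega$ and by $e^{t/2}$ across $\omega$.

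Let $\mathcal W$ be the space of bounded smooth sections $\phi$ of $\mathbf V\otimes\mathbb C$ with $d\phi\in L^2$. If a 1-form $\eta$ is square integrable, then $\oint|\eta|\to0$ along some sequence of circles shrinking to the puncture. Stokes' theorem therefore gives
$$\int_X d\phi\wedge\eta=0\qquad(\phi\in\mathcal W,\ \eta\in L^2\text{ smooth and closed}). \tag{8}$$
Here values are paired by the bilinear dot product.

Call a smooth closed $L^2$ form *admissible* if it has a bounded primitive near the puncture. The periods of a real admissible form, transported to the end of each loop, define a class in $H$. This class vanishes only if the form is $d\phi$ with $\phi\in\mathcal W$. By (8), the pairing $\Omega(\eta,\eta')=\int_X\eta\wedge\eta'$ depends only on the classes. Let $|h|_w$ be the infimum of the $L^2$ norms, in the structure $w$, of the admissible forms in the class $h$.

Taking $\eta=d\bar\phi$ in (8) shows that the two integrals below agree, so each is a quarter of the Dirichlet integral:
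$$E_w(\phi):=\int|\partial_{\bar z}\phi|^2dA=\int|\partial_z\phi|^2dA. \tag{9}$$
Let $\ell$ be the length of the shortest nonzero period of $z$, and define
$$\operatorname{ht}(w)=\frac{1-|w|^2}{\ell^2}\ge\frac{\sqrt3}{2},\qquad Y(w)=\sup_{0\ne\phi\in\mathcal W}\frac{\int|\phi|^2d\theta}{E_w(\phi)}.$$
The first is large when the torus is thin. The second is large when $\mathbf V$ has an almost parallel section. The function $\log Y$ is 1-Lipschitz for $d$.

**Lemma 2** (comparison of norms). *The following hold with $C$ depending only on $Q$.*

*a) $|p|\le C(1+Y(0))^{1/2}\|\delta p\|$ for all $p\in V$.*

*b) $\sigma$ has a linear right inverse of norm at most $C(1+Y(0))^{1/2}$.*

*c) Every $h\in H$ has an admissible representative that vanishes near the puncture, and $C^{-1}\|h\|\le|h|_0\le C\|h\|$.*

**Lemma 3** (slow degeneration). *For every pair of orthogonal resets, $\langle\operatorname{ht}\rangle_t\le C(1+t)$ and $\langle Y\rangle_t\le Ce^{C\sqrt t}$. Consequently $Y(w(t))\le e^{o(t)}$ for almost every $\omega$.*

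These are proved in Appendices B and C.

### D. The Singularity at the Corner

In this subsection the resets are minimally noncommuting, so $\dim H=2$.

**Lemma 4** (distinguished section). *For each $w$ there is a holomorphic section $\Phi_w$ of $\mathbf V\otimes\mathbb C$ that has, in a parallel frame near the puncture, the form*
$$\Phi_w=z^{-\beta}f_1(z)\,\mathbf e+z^{\beta}f_2(z)\,\bar{\mathbf e}+f_0(z),\qquad f_1(0)=1. \tag{10}$$
*Here $\mathbf e,\bar{\mathbf e}$ is a fixed orthonormal basis of the complexified rotation plane of $Q$, the $f_k$ are holomorphic at $0$, and $f_0$ takes values in $U\otimes\mathbb C$. For fixed $\theta$, $\Phi_w(\theta)$ is holomorphic in $w$. Moreover, $N(w)=\int|\Phi_w|^2dA$ satisfies*
$$\frac{1}{C\operatorname{ht}(w)}\le\frac{N(w)}{(1-|w|^2)^{\lambda}}\le C\operatorname{ht}(w)\big(1+Y(w)\big). \tag{11}$$

We use the parity theorem of Atiyah and Mumford [17], in the form given by Serre [18]. For the trivial theta characteristic on an elliptic curve it reads as follows. If a holomorphic bundle $\mathcal E_0$ of rank $m$ carries a nondegenerate holomorphic symmetric bilinear form, then
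$$\dim\Gamma(\mathcal E_0)\equiv m+1+\dim\Gamma(\det\mathcal E_0)+\mathrm{sw}_2(\mathcal E_0)\pmod 2. \tag{12}$$
Here $\Gamma$ denotes holomorphic sections, and $\mathrm{sw}_2$ is the second Stiefel–Whitney class of the associated $O(m)$-bundle.

*Proof of Lemma 4.* **Existence.** Write $\tilde Q=\cos\pi\alpha+J\sin\pi\alpha$, with $\alpha\in(0,1)$ and $J$ a unit bivector of the rotation plane. The path $\cos\pi\alpha s+J\sin\pi\alpha s$, $0\le s\le1$, covers a path of rotations $Q_s$ from $I$ to $Q$. Choose a unit vector $\mathbf e$ with $Q_s\mathbf e=e^{-2\pi i\alpha s}\mathbf e$. Then $\mathbf e\cdot\mathbf e=0$ and $\mathbf e\cdot\bar{\mathbf e}=1$.

In a parallel frame, a section is multiplied by $Q$ when $\arg z$ increases by $2\pi$. Thus $z^{-\alpha}\mathbf e$, $z^{\alpha-1}\bar{\mathbf e}$ and a basis of $U$ form a holomorphic frame near the puncture. Use this frame to extend $\mathbf V\otimes\mathbb C$ to a bundle $\mathcal E$ on the closed torus. The determinant of the frame is $z^{-1}$ times a parallel section, so $\deg\mathcal E=1$.

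Every bounded holomorphic section $\Phi$ over $X$ is zero. Indeed, $|\Phi|^2$ is bounded and subharmonic, hence constant. Its Laplacian $4|\partial_z\Phi|^2$ then vanishes, so $\Phi$ is parallel.

The dual frame consists of $z^{\alpha}\bar{\mathbf e}$, $z^{1-\alpha}\mathbf e$ and a basis of $U$. It is bounded, so $\Gamma(\mathcal E^*)=0$. Riemann–Roch and Serre duality give $\dim\Gamma(\mathcal E)=1$. Write a generator as
$$\Phi=z^{-\alpha}g_1\mathbf e+z^{\alpha-1}g_2\bar{\mathbf e}+g_0.$$

**Only one term is singular.** The function $\Phi\cdot\Phi=2g_1g_2/z+g_0\cdot g_0$ is elliptic and has at most one pole, which is simple. Its residue must vanish, so $g_1(0)g_2(0)=0$. Since $\Phi$ is unbounded, exactly one of these two numbers is zero.

**Which term is singular.** Let $\mathcal E_0$ be the extension defined by the frame $z^{-\alpha}\mathbf e$, $z^{\alpha}\bar{\mathbf e}$ and a basis of $U$. The dot product extends to a nondegenerate form on $\mathcal E_0$. We have $\dim\Gamma(\mathcal E_0)=1$ if $g_2(0)=0$, and $\dim\Gamma(\mathcal E_0)=0$ otherwise.

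The lifts $\tilde S_i$ give $\mathbf V$ a Pin structure. On a small circle, the frame defining $\mathcal E_0$ is homotopic, through frames with the same Gram matrix, to $Q_{\arg z/2\pi}$ applied to a fixed frame. The lift of $Q_s$ ends at $\tilde Q$, so the Pin structure extends over the puncture. On a torus either kind of Pin structure forces $\mathrm{sw}_2=0$.

Also $\dim\Gamma(\det\mathcal E_0)=1-\iota$. By (12), $g_2(0)=0$ exactly when $m+\iota$ is odd. The singular term therefore has order $\alpha$ if $m+\iota$ is odd, and order $1-\alpha$ otherwise. By (4) this order is $\beta$. Exchanging $\mathbf e$ and $\bar{\mathbf e}$ if necessary, and normalizing, gives (10).

**Dependence on $w$.** The curves and the bundles $\mathcal E$ form a holomorphic family with $\dim\Gamma(\mathcal E)$ constant. By Grauert's direct image theorem there is locally a generator that is holomorphic in $(w,z)$. Its leading coefficient is holomorphic and nonzero, and dividing by it gives $\Phi_w$. Since $z=\zeta+w\bar\zeta$ is holomorphic in $w$ for fixed $\theta$, so is $\Phi_w(\theta)$.

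**Size.** The disc $|z|<\ell/2$ is embedded, and the three terms of (10) are orthogonal. The mean value inequality for $|f_1|^2$ gives
$$N\ge\int_{|z|<\ell/2}|z|^{-2\beta}dA=C^{-1}\ell^{2\lambda}=C^{-1}(1-|w|^2)^\lambda\operatorname{ht}^{-\lambda}.$$

For the upper bound, fix a smooth cutoff $\tau$ equal to $1$ on $[0,1/4]$ and to $0$ beyond $1/3$. The section $\phi=\Phi_w-\tau(|z|/\ell)z^{-\beta}\mathbf e$ belongs to $\mathcal W$ by (10). Only the cutoff contributes to $\partial_{\bar z}\phi$, so $E_w(\phi)\le C\ell^{-2\beta}$. Hence
$$N\le C\ell^{2\lambda}+C(1-|w|^2)\,Y\,\ell^{-2\beta}\le C(1-|w|^2)^\lambda\big(1+\operatorname{ht}^{\beta}Y\big).$$
These two estimates imply (11). ∎

**Lemma 5** (growth of classes). *a) For each nonzero $h\in H$ and almost every $\omega$, $|h|_{w(t)}=e^{\lambda t/2+o(t)}$.*

*b) For almost every $\omega$ there are linear coordinates $\xi_+,\xi_-$ on $H$ such that, uniformly in $h$,*
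$$|h|_{w(t)}=e^{o(t)}\big(e^{\lambda t/2}|\xi_+(h)|+e^{-\lambda t/2}|\xi_-(h)|\big).$$

*Proof.* **A harmonic function.** Termwise integration of (10) shows that $\Phi_w\,dz$ is admissible. A real form $\eta=\operatorname{Re}(\Psi\,dz)$ has squared norm $\int|\Psi|^2dA$, and
$$\int\eta\wedge\Phi_w\,dz=i\int\bar\Psi\cdot\Phi_w\,dA.$$
For $\eta_a=\operatorname{Re}(a\Phi_w\,dz)$ this equals $i\bar aN$. So $a\mapsto[\eta_a]$ is injective, and is therefore an isomorphism $\mathbb C\to H$ of real vector spaces. By Cauchy–Schwarz, $\eta_a$ has the least norm in its class.

It follows that $|\cdot|_w$ is a Euclidean norm. Its area form is $|\Omega|$, because $|\Omega(\eta_1,\eta_i)|=N$, and so does not depend on $w$. It also follows that $\Pi(w):=\Omega(h,\Phi_w\,dz)$ satisfies
$$|\Pi(w)|=|h|_w\,N(w)^{1/2}. \tag{13}$$
Representing $h$ by a form that vanishes near the puncture shows that $\Pi$ is holomorphic. For $h\ne0$ it has no zeros, so $G=\log|\Pi|$ is harmonic.

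**Part a).** Let $G_t$ be the restriction of $G$ to $|w|=r_t$, as a function of the angle. By (11) and (13), on this circle
$$G_t=\log|h|_w-\lambda t/2+R_t,\qquad |R_t|\le C+\log(e+\operatorname{ht})+\log(e+Y). \tag{14}$$
Lemma 3 and the concavity of $\log^2(e+\cdot)$ give $\|R_t\|_2^2\le C(1+t)$.

Take $t=k^2$ with $k$ a positive integer, and put $t_i=ik$ for $0\le i\le k$. Since $\log|h|_w$ is $\frac12$-Lipschitz, (14) gives $\|G_{t_{i+1}}-G_{t_i}\|_2\le Ck$. As in Makarov's theory of Bloch functions [19], these increments behave like orthogonal ones:
$$\|G_t-G(0)\|_2^2\le25\sum_{i<k}\|G_{t_{i+1}}-G_{t_i}\|_2^2\le Ct^{3/2}. \tag{15}$$

By Parseval it suffices to check the first inequality for one Fourier mode $l\ne0$. Put $s_i=r_{t_i}^{|l|}$. Then $s_0=0$, and $s_i\le s_{i+1}^2$ because $-\log r_t=2\operatorname{artanh}e^{-t}$. If $s_k\le\frac12$, the last increment is at least $s_k/2$. Otherwise, let $s$ be the first term above $\frac12$. The increment that reaches it is at least $\max(s-\frac12,\,s-s^2)\ge\frac15$. In both cases $s_k\le5\max_i(s_{i+1}-s_i)$, which proves (15).

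By (14) and (15), the mean square of $t^{-1}\log|h|_w-\lambda/2$ on the circle is at most $Ct^{-1/2}$. This is summable along $t=j^4$, so that quantity tends to zero along this sequence for almost every angle. The Lipschitz bound fills the gaps.

**Part b).** Relative to $|\cdot|_0$, the norm $|\cdot|_{w(t)}$ has principal stretches $\Lambda_t\ge\Lambda_t^{-1}$, because the area form is constant. Part a), applied to a basis, gives $\Lambda_t=e^{\lambda t/2+o(t)}$.

For $|t'-t|\le1$, the least stretched unit vector at time $t$ has norm at most $C/\Lambda_t$ at time $t'$. The principal axes therefore turn by at most $C\Lambda_t^{-2}$ between these times. So they converge, and at time $t$ they are within $e^{-\lambda t+o(t)}$ of their limits. Coordinates along the limiting axes have the stated property. ∎

### E. Proof of Theorem 2

We follow the induction scheme of [5], [20], in which a function is replaced at each level by its means on the intervals of that level.

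**The return map.** The coordinate $s=\omega_1\theta_2-\omega_2\theta_1\in I_0:=(-\omega_2,\omega_1)$ is constant between resets. If $s<\omega_1-\omega_2$, the next reset has letter $u$ and sends $s$ to $s+\omega_2$. If $s>\omega_1-\omega_2$, it has letter $v$ and sends $s$ to $s-\omega_1$. This map is a circle rotation.

Let $\varphi(s)$ be the displacement of one step, from just after a reset to just after the next. It is linear in $b$ and Lipschitz on each of the two intervals.

The $V_0$-component of $\int\varphi\,ds$ equals that of $\bar f(0)$, which is zero. The $V_0$-component of the drift is thus a Birkhoff sum of a function with bounded variation and mean zero. For almost every rotation, Koksma's inequality bounds all such sums by $T^{o(1)}$ [21, Ch. 2]. From now on we keep only the $V$-component.

**Induction.** Begin with $\omega^{(0)}=\omega$ and $(u_0,v_0)=(u,v)$. At level $j$, subtract the smaller entry of $\omega^{(j)}$ from the larger, and put
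$$(u_{j+1},v_{j+1})=\begin{cases}(u_j,\ v_ju_j)&\text{if }\omega_1^{(j)}>\omega_2^{(j)},\\ (u_jv_j,\ v_j)&\text{otherwise.}\end{cases}$$
The first return to $I_j=(-\omega_2^{(j)},\omega_1^{(j)})$ has the same form as the original map, with parameters $\omega^{(j)}$ and itineraries $u_j,v_j$. Both substitutions preserve the commutator, so $u_jv_ju_j^{-1}v_j^{-1}=\kappa$.

The two substitutions are induced by the two elementary shears of the torus. Hence $(u_j,v_j)$ is the image of $(u,v)$ under a matrix $M_j\in SL_2(\mathbb Z)$. The columns of $M_j$ count the letters of $u_j$ and $v_j$, and $\omega=M_j\omega^{(j)}$.

Let $q_j$ be the total length of the two words. Then $q_{j+1}\le2q_j$, and by induction each word has length at least $q_j/(j+2)$. For almost every $\omega$, the $k$th partial quotient of $\omega_1/\omega_2$ is $O(k^2)$, while the word lengths grow at least exponentially in $k$. Therefore
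$$j\le q_j^{o(1)},\qquad\text{and}\qquad\sum_jq_j^{-a}<\infty\ \text{ for every }a>0. \tag{16}$$
Fix $\omega$ satisfying (16), the Koksma bound, and the conclusion of Lemma 3. In the noncommuting case, require also the conclusion of Lemma 5b).

**Norms at level $j$.** Put $\|c\|_j=|c(u_j)|+|c(v_j)|$, and use the same symbol for the quotient norm on $H$. We have $\|c\|_{j+1}\le2\|c\|_j$ and $|\sigma(c)|\le2\|c\|_j$.

From $\omega=M_j\omega^{(j)}$ we get $|\omega^{(j)}|\le C(j+2)/q_j$. Since $\det M_j=1$, the columns of $M_j$ have components at most $C(j+2)/q_j$ across $\omega$. Their components along $\omega$ are at most $q_j$. Thus $M_j$ has dilatation at most $C(j+2)^2\le q_j^{o(1)}$ as a map from the structure $0$ to the structure $w(2\log q_j)$.

The pullback of $\mathbf V$ by $M_j$ is the bundle of the pair $(\rho(u_j),\rho(v_j))$, whose commutator is again $Q$. Lemma 2 therefore applies to it with the same constants. Together with Lemma 3 this gives
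$$|p|\le q_j^{o(1)}\|\delta p\|_j,\qquad \|P_jp\|_j\le q_j^{o(1)}|p|, \tag{17}$$
where $P_j$ is a linear right inverse of $\sigma$. In the noncommuting case, Lemma 5b) also gives
$$\|h\|_j=q_j^{o(1)}\big(q_j^{\lambda}|\xi_+(h)|+q_j^{-\lambda}|\xi_-(h)|\big). \tag{18}$$

**Approximation by cocycles.** Let $\varphi_j$ be the displacement of one return to $I_j$. The images of either interval of $I_j$, up to its return, are disjoint. The oscillation of $\varphi_j$ on each interval is therefore at most the total variation of $\varphi$.

Define a cocycle $c_j$ by letting $c_j(u_j)$ and $c_j(v_j)$ be the means of $\varphi_j$ on the two intervals. The oscillation bound gives $\|c_{j+1}-c_j\|_{j+1}\le C$. Hence $|\sigma(c_j)|\le C(j+1)$. By (17), the cocycles $c_j'=c_j-P_j\sigma(c_j)\in\ker\sigma$ satisfy
$$\|c_j-c_j'\|_j+\|c_{j+1}'-c_j'\|_{j+1}\le q_j^{o(1)}. \tag{19}$$
Let $h_j\in H$ be the class of $c_j'$, and put $n_j=\|h_j\|_j$.

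For commuting resets, $H=0$ and $n_j=0$. Otherwise, (18) and (19) give
$$|\xi_\pm(h_{j+1}-h_j)|\le q_j^{\mp\lambda+o(1)}.$$
By (16), the limit $\mathcal D_\omega(b):=\lim_j\xi_+(h_j)$ exists, and
$$|\xi_+(h_j)-\mathcal D_\omega(b)|\le q_j^{-\lambda+o(1)},\qquad|\xi_-(h_j)|\le q_j^{\lambda+o(1)}.$$
Substituting in (18),
$$n_j=q_j^{\lambda+o(1)}\ \text{ if }\mathcal D_\omega(b)\ne0,\qquad n_j\le q_j^{o(1)}\ \text{ if }\mathcal D_\omega(b)=0. \tag{20}$$

The construction is linear in $b$, and the upper bounds are proportional to its Lipschitz norm. So $\mathcal D_\omega$ is linear and continuous. To see that it is nonzero, take $c\in\ker\sigma$ and the forcing $F=0$, $K_1=S_1^{-1}c(u)$, $K_2=S_2^{-1}c(v)$. Then $c_j=c$ for all $j$, and
$$\mathcal D_\omega(b)=\xi_+([c]). \tag{21}$$

To control the coboundary part, choose $p_j$ with $\|c_j'-\delta p_j\|_j=n_j$. By (17) and (19), $|p_{j+1}-p_j|\le q_j^{o(1)}(1+n_j+n_{j+1})$. Summing, and using $\|\delta p\|_j\le4|p|$, we obtain
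$$n_j-q_j^{o(1)}\le\|c_j\|_j\le q_j^{o(1)}\Big(1+\max_{i\le j}n_i\Big). \tag{22}$$

**Arbitrary segments.** A segment of duration at most $T$ consists of at most $CT$ steps of level $0$ and two fragments with bounded displacement. Removing at most one step from each end of a string of level-$i$ steps leaves a string of level-$(i+1)$ steps.

Nothing is left at the first level $j$ with $q_j/(j+2)>CT$, and there $q_j=T^{1+o(1)}$. Therefore
$$\Delta(T)\le C+2\sum_{i<j}\big(\|c_i\|_i+C\big).$$
Conversely, some return to $I_j$ has displacement at least $\|c_j\|_j/2$ in norm, so $\Delta(Cq_j)\ge\|c_j\|_j/2-C$. Since $q_{j+1}\le2q_j$, the theorem now follows from (16), (20) and (22). ∎

## III. Application: Rotations About Misaligned Axes

For constant kicks, the nonvanishing of $\mathcal D_\omega(b)$ can be checked by linear algebra.

**Corollary 1** (constant kicks). *Let the resets be minimally noncommuting with $V_0=0$. Suppose $F(\cdot,0)=0$ and the $K_i(\cdot,0)$ are constant. Put $c(u)=S_1K_1(\cdot,0)$ and $c(v)=S_2K_2(\cdot,0)$. If $\sigma(c)=0$ and the two affine resets in (6) have no common fixed point, then $\mathcal D_\omega(b)\ne0$ for almost every $\omega$.*

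*Proof.* The class $[c]\in H$ is nonzero. By Lemma 5, $\xi_+([c])\ne0$ for almost every $\omega$. Apply (21). ∎

### A. Two Quarter Turns

Let $\dot x=-\varepsilon x$ in $\mathbb R^3$. The first phase triggers a quarter turn about the $e_1$-axis. The second triggers a quarter turn about the line through $\varepsilon e_3$ parallel to $e_2$. The two axes thus miss each other by $\varepsilon$. Explicitly,
$$S_1x=(x_1,-x_3,x_2),\qquad S_2x=(x_3,x_2,-x_1),\qquad c(u)=0,\qquad c(v)=e_3-e_1.$$

Here $V_0=0$ and $\bar\mu=-1$, so the system is averageable. The commutator $Q$ fixes the line spanned by $p=(1,-1,1)$, and $p-S_1^{-1}p=-2e_2$. By (7), $\sigma(c)=0$. The axes are skew, so there is no common fixed point. Formula (1) gives $\sin(\pi\beta/2)=\frac12$, that is, $\beta=\frac13$.

For almost every $\omega$, a misalignment of size $\varepsilon$ therefore produces a steady-state error of size $\varepsilon^{1/3+o(1)}$. With unit misalignment and no damping, the largest displacement over time $T$ is $T^{2/3+o(1)}$.

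*Remark 3 (calibration).* Since $\mathcal D_\omega$ is a single linear functional, (21) shows that it can be cancelled by tuning the amplitude of one suitable pair of constant kicks. The error then drops to at most $\varepsilon^{1-o(1)}$. The required amplitude depends on $\omega$.

### B. Comparison with Known Exponents

Let $S_1$ permute $n\ge3$ coordinates cyclically, and let $S_2$ transpose two of them. These data describe a square-tiled surface of genus two. Formula (5) gives $\lambda=\frac13$ if the two coordinates are cyclically adjacent, and $\lambda=\frac12$ if they are not. These are Bainbridge's exponents for the two strata in genus two [7].

Formula (5) places these numbers in a continuous family. For instance, two mirrors meeting at any angle $\vartheta\in(0,\pi/2)$ have $\beta=2\vartheta/\pi$.

## IV. Conclusions and Future Work

For two minimally noncommuting orthogonal resets and almost every choice of constant frequencies, the order of the steady-state error is set by the commutator at the corner where the guards cross. We close with the restrictions of this result.

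*1) Higher rank.* If $Q$ rotates several planes, the space of square-integrable holomorphic sections has dimension greater than one. The residue argument of Lemma 4 then no longer isolates a nowhere vanishing coefficient. Lemmas 1–3 remain valid, but we have no formula for the exponent.

*2) Phase feedback.* The ratio of the phase rates is held constant. State-dependent ratios can reorder the resets near the corner or lock the phases, and our argument does not cover them.

*3) Particular frequencies.* The exceptional null set of frequencies is not explicit. The theorems say nothing about a prescribed ratio, such as the golden mean used in [16]. The constants are not claimed to be uniform in the frequencies or in the resets.

*4) More phases and transients.* The proof uses complex structures on a two-dimensional phase torus, and it concerns the steady state near an averaged equilibrium. The sharp order with three or more phases, or along nonlinear transients, is not determined here.

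## Appendix

### A. Proof of Lemma 1

Put $\nu=\varepsilon(1+\Delta(1/\varepsilon))$, which tends to $0$ with $\varepsilon$. Fix $L\ge1$ and consider a window $[s,s+L/\varepsilon]$. It contains $O(L/\varepsilon)$ resets and at most one passage through the corner. Let $y$ solve (6) along the same resets, with $y(s)=0$. By subadditivity, $\varepsilon|y|\le C_L\nu$ on the window.

The difference $\tilde x=x-\varepsilon y$ satisfies
$$\dot{\tilde x}=\varepsilon D_xF(\theta,0)\tilde x+\varepsilon R,\qquad \tilde x^+=S_i\big(I+\varepsilon D_xK_i(\theta,0)\big)\tilde x+\varepsilon R,$$
with remainders $|R|\le C_L\nu+C|x|^2$. By Gronwall's inequality, $|x|\le C_L(|x(s)|+\nu)$ throughout the window, provided this bound is small.

Over the whole window, the linear part multiplies norms by at most
$$\exp\Big(\varepsilon\int\mu(D_xF)\,dt+\varepsilon\sum_{\text{resets}}\mu(D_xK_i)+O(L\varepsilon)\Big).$$
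The irrational linear flow equidistributes uniformly, so the exponent tends to $L\bar\mu$, uniformly in the initial phase. Choose $L$ with $e^{L\bar\mu}<\frac14$. Then, for small $\varepsilon$,
$$|x(s+L/\varepsilon)|\le\tfrac14|x(s)|+C_L\big(\nu+|x(s)|^2\big).$$
For small $r$, iteration proves global existence and the upper bound.

For the lower bound, note that $|\tilde x|$ grows by at most $C\varepsilon(|x|+\varepsilon)$ per unit time and per reset. On a window of length $1/\varepsilon$ this gives $\varepsilon|y|\le C(\sup|x|+\varepsilon)$. At each segment used to define $\Delta$, the displacement is continuous in the initial phase. Every phase trajectory is dense, so it comes arbitrarily close to that initial phase at arbitrarily late times. Hence $\varepsilon\Delta(1/\varepsilon)\le C(\limsup|x|+\varepsilon)$. ∎

### B. Proof of Lemma 2

Let $c\in\ker\sigma$. Glue the square using the affine maps $p\mapsto S_1p+c(u)$ and $p\mapsto S_2p+c(v)$. The holonomy of this affine bundle around the puncture is $p\mapsto Qp+c(\kappa)$. Since $c(\kappa)$ lies in the range of $Q-I$, this map has a fixed point of norm at most $C\|c\|$.

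The affine bundle therefore has a parallel section of size at most $C\|c\|$ on a fixed punctured disc. The same is true on each member of a fixed finite cover of the rest of $X$ by small discs. A fixed partition of unity combines these into a section $\Psi$ that is parallel near the puncture, with $|\Psi|+|d\Psi|\le C\|c\|$ on the open square.

The form $-d\Psi$ is admissible and has class $[c]$. This gives the representative in c) and the bound $|h|_0\le C\|h\|$.

Conversely, let $\eta$ represent $h$. Its periods along the horizontal and vertical loops through any point of the open square give a cocycle in the class $h$. Averaging over the point gives $\|h\|\le2\int|\eta|\,d\theta$, and hence $\|h\|\le2|h|_0$.

For a), take $c=\delta p$. Both affine maps fix $p$, so $\phi=\Psi-p$ is a section of $\mathbf V$, and $E_0(\phi)\le C\|c\|^2$. Thus
$$|p|\le\|\phi\|_{L^2}+C\|c\|\le C\big(1+Y(0)\big)^{1/2}\|c\|.$$

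Finally, (7) shows that the norm of $\sigma^Tp$ is comparable to $\|\delta p\|$. So a) bounds the least singular value of $\sigma^T$ from below, which gives b). ∎

### C. Proof of Lemma 3

**The height.** We have
$$\operatorname{ht}(w)=\max_{0\ne k\in\mathbb Z[i]}\frac{1-|w|^2}{|k+w\bar k|^2}.$$
Each term is a positive harmonic function with value $|k|^{-2}$ at $0$, and is at most $e^t|k|^{-2}$ on $|w|=r_t$. Since $\operatorname{ht}\ge\sqrt3/2$, the maximizing $k$ has $|k|^2\le2e^t$. Hence
$$\langle\operatorname{ht}\rangle_t\le\sum_{0<|k|^2\le2e^t}|k|^{-2}\le C(1+t).$$

**Finiteness of $Y$.** Let $p$ be the mean of $\phi\in\mathcal W$ over the square. The Poincaré and trace inequalities bound $\int|\phi-p|^2d\theta$ and $|S_ip-p|^2$ by $CE_0(\phi)$. There is no nonzero common fixed vector, so $|p|^2\le CE_0(\phi)$. Thus $Y(0)<\infty$, and $Y$ is finite everywhere.

**A harmonic majorant.** This step uses the isometry between Cauchy–Riemann operators, and its resolvent, introduced by Forni [22].

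Fix $w_0$, with coordinate $z_0$. A reduced basis of the period lattice spans a parallelogram whose squared diameter is at most $C\operatorname{ht}(w_0)$ times its area. Trivialize $\mathbf V$ by parallel transport on its interior, and let $p(\phi)\in\mathbb C^m$ be the mean of $\phi$ there. The Poincaré inequality for convex domains gives
$$\int|\phi|^2d\theta\le|p(\phi)|^2+C\operatorname{ht}(w_0)E_{w_0}(\phi). \tag{23}$$

Write $\partial,\bar\partial$ for derivatives in $z_0$, and work in $L^2$ of the corresponding area element. By (9), the map $\bar\partial\phi\mapsto\partial\phi$ is an isometry. It extends to an operator $B$ on $L^2$ with $\|B\|\le1$. With $a=(w-w_0)/(1-\bar w_0w)$, the coordinate $z$ is a constant multiple of $z_0+a\bar z_0$. Therefore
$$E_w(\phi)=\frac{\|(I-aB)\bar\partial\phi\|^2}{1-|a|^2}.$$

Each component $p_k$ of the mean satisfies $|p_k(\phi)|^2\le Y(w_0)\|\bar\partial\phi\|^2$. So $p_k(\phi)=\langle\bar\partial\phi,\psi\rangle$ for some $\psi$ with $\|\psi\|^2\le Y(w_0)$. Put $\psi_a=(I-\bar aB^*)^{-1}\psi$. Then
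$$|p_k(\phi)|^2\le(1-|a|^2)\|\psi_a\|^2\,E_w(\phi),$$
and, since $\psi_a-\psi=\bar aB^*\psi_a$,
$$(1-|a|^2)\|\psi_a\|^2\le\|\psi_a\|^2-\|\psi_a-\psi\|^2=2\operatorname{Re}\langle\psi_a,\psi\rangle-\|\psi\|^2.$$
The right side is a nonnegative harmonic function of $w$, equal to $\|\psi\|^2$ at $w_0$. Summing over $k$ and using (23), we obtain a nonnegative harmonic function $Z$ with
$$Y(w)\le Z(w)+C\operatorname{ht}(w_0)\,e^{d(w,w_0)},\qquad Z(w_0)\le mY(w_0). \tag{24}$$

**Iteration.** Let $|w_0|=r_t$ and $L\ge1$. Consider the arc of $|w|=r_{t+L}$ on which $|\arg w-\arg w_0|\le e^{-t}$. (When $t=0$, any angle may serve as $\arg w_0$.) On this arc $d(w,w_0)\le L+1$, and the Poisson kernel of the disc $|w|<r_{t+L}$ at $w_0$ is at least $e^t/C$. The mean of $Z$ over the arc is therefore at most $CZ(w_0)$.

Averaging (24) over the arc and then over $\arg w_0$ gives
$$\langle Y\rangle_{t+L}\le C\langle Y\rangle_t+C(1+t)e^L,$$
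with $C$ independent of $t$ and $L$. For $t\ge1$, reach radius $t$ in $\lfloor\sqrt t\rfloor$ equal steps. This yields $\langle Y\rangle_t\le Ce^{C\sqrt t}$.

By Markov's inequality and the Borel–Cantelli lemma, almost every ray has $Y\le e^{t^{2/3}}$ at all large integer $t$. The Lipschitz bound for $\log Y$ completes the proof. ∎
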